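# Attention and Exact Nearest Neighbors beyond the $n^{2-\Theta(1/d)}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention compares each of $n$ queries with each of $n$ keys in $\mathbb R^d$. In fixed dimension, the fastest known algorithms for Softmax attention take time $n^{2-\Theta(1/d)}$. They inherit this exponent from the Hardmax case, exact maximum inner product search, where it has stood since the early 1990s. We show that it is not optimal. We give a Las Vegas algorithm that finds the best key for every query in time $n^{2-\Omega(d^{-0.91})}$, for arbitrary real inputs. A bound of the same form holds for Softmax attention at any temperature with error $n^{-0.49}$. For polynomially bounded logits, we reach any inverse polynomial error at the cost of a logarithmic factor in the saving. The main ingredient is a new property of shallow halfspaces: a distribution on their incidences with points cannot be strongly hypercontractive.

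## 1 Introduction

The attention layer (Vaswani et al., 2017) is the computational bottleneck of Transformers on long inputs, because it scores all $n^2$ query-key pairs. Its zero-temperature limit is batch maximum inner product search (Max-IP). That problem also contains exact nearest neighbor classification and the assignment step of Lloyd's algorithm.

In fixed dimension $d$, geometric range searching solves Max-IP in time $n^{2-2/(\lfloor d/2\rfloor+1)+o(1)}$ (Agarwal et al., 1991; Matoušek and Schwarzkopf, 1993). Gupta et al. (2025) compute Softmax attention in time $\tilde O(n^{2-1/d})$, and Huang and Chen (2026) match the Max-IP bound. All these algorithms save $\Theta(1/d)$ in the exponent. Whether a saving of $\omega(1/d)$ is possible has remained open for both problems.

We show that it is. Our approach rests on two facts.

1. *The relevant halfspaces are shallow.* The highest-scoring keys of a query lie in a halfspace that contains few keys. The caps cut off by two queries are therefore almost linearly separable.
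2. *Separable caps create correlation.* Either the means of the caps differ noticeably, or a query can be described with few bits. In both cases the high-scoring pairs can be covered by large rectangles of small total area.

**Contributions.** Our results are the following.

1. We prove a covering theorem for incidences between points and shallow halfspaces, with an exponent of order $d^{-0.91}$ in place of $1/d$.
2. We solve exact batch Max-IP, and hence exact batch nearest neighbor search, in expected time $n^{2-\Omega(d^{-0.91})}$. No assumption is made on spread or bit length.
3. We extend the improvement to Softmax attention in two regimes: arbitrary temperature with moderate precision, and polynomially bounded logits with high precision.

### 1.1 Related Works

**Attention and search in low dimension.** Subquadratic proximity algorithms in fixed dimension go back to Yao (1982). Under the Strong Exponential Time Hypothesis, Max-IP needs time $n^{2-o(1)}$ already in very slowly growing dimension (Williams, 2018; Chen, 2018). These results do not determine the saving as a function of $d$. Alman and Song (2023) compute attention in almost linear time when the entries are small. Data-dependent hashing (Andoni and Razenshteyn, 2015) is fast for approximate search, but needs a gap between near and far pairs.

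**Rectangles in low-rank matrices.** Forster (2002) rescales vectors to obtain correlation of order $1/r$ in matrices of sign-rank $r$. Lovett (2014) finds monochromatic rectangles of density $2^{-\tilde O(\sqrt r)}$ in Boolean matrices of rank $r$. Hunter et al. (2024) prove related bounds for nonnegative integer matrices of small average. These square-root bounds need control of the entries' magnitudes, whereas our entries may occupy arbitrarily many scales. The link between hypercontractivity and locality-sensitive filters is known; see Ahle and Knudsen (2020).

**Notations.** We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Sets of vectors may have repeated elements. The letter $C$ denotes absolute constants, and $C_r$ denotes constants depending on $r$. In running times the dimension is fixed, and $\tilde O$ hides powers of $\log n$. We use the randomized real RAM, with unit-cost $\exp$ in the Softmax algorithms.

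**Organizations.** Section 2 defines the problems and the basic subroutine. Section 3 states the results and explains the proof ideas. Section 4 discusses limitations. The appendices contain the proofs.

## 2 Connecting Attention with Rectangle Covers

### 2.1 The Attention Problems

**Definition 2.1 (Hardmax and Softmax attention).** We are given $q_i,k_j\in\mathbb R^d$ and $v_j\in[-1,1]^d$ for $i,j\in[n]$. The logits are $\ell_{ij}=\langle q_i,k_j\rangle$. *Batch Max-IP* asks, for every $i$, for an index $j$ maximizing $\ell_{ij}$. *Softmax attention with error $\varepsilon$* asks, for every $i$, for
$$\frac{\sum_j e^{\ell_{ij}}v_j}{\sum_j e^{\ell_{ij}}}$$
up to $\varepsilon$ in each coordinate. The temperature is absorbed into the queries.

### 2.2 Covers and Couplings

For finite $X,Y\subset\mathbb R^r$, let
$$E=\{(x,y)\in X\times Y:\langle x,y\rangle<0\}$$
be the set of *negative pairs*. A condition $\ell_{ij}>\theta_i$ has this form with $r=d+1$. A *rectangle* is a set $A\times B\subset X\times Y$. Given probability measures $\mu_0$ on $X$ and $\nu_0$ on $Y$, its *$\beta$-weight* is $(\mu_0(A)\nu_0(B))^{1-\beta}$. The weight of a family of rectangles is the sum of their weights.

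**Definition 2.2 (Hypercontractive coupling).** A probability measure $\pi$ on $X\times Y$ with marginals $\mu,\nu$ is *$\gamma$-hypercontractive* if, with $p=1/(1-\gamma)$,
$$\mathbb E_\pi[f(x)g(y)]\le\|f\|_{L^p(\mu)}\|g\|_{L^p(\nu)}\qquad\text{for all }f,g\ge0.$$

*Remark 1.* Product measures satisfy this with $\gamma=0$. A small $\gamma$ means that no large rectangle carries much more than its share of $\pi$. Such couplings are the obstructions to light covers.

### 2.3 The Splitting Step

All our algorithms use the following subroutine. Its parameters $\beta$ and $\zeta$ depend only on $r$.

> **Algorithm 1: Split$(A,B)$**, for $A,B\subset\mathbb R^r$ with uniform measures.
>
> 1. Cover $B$ by $O(1)$ disjoint relatively open simplices, each crossed by at most a $\zeta$ fraction of the functions $\langle x,\cdot\rangle$, $x\in A$ (Lemma A.1).
> 2. Replace each simplex meeting $B$ by its own copies of its vertices, which share its mass equally. Merge elements of $A$ that are negative on the same vertices.
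> 3. If the negative pairs of this constant-size instance have mass above $2\zeta$, return *dense*.
> 4. Otherwise find a cover of these pairs of minimum $\beta$-weight by exhaustive search. Undo the merging, replace each vertex by the points of $B$ in its simplex, and return the resulting rectangles.

## 3 Theoretical Results

### 3.1 The Covering Bound

Throughout, $r_0$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Let $r\ge r_0$ and $\gamma=r^{-0.91}$. Let $X,Y\subset\mathbb R^r$ be finite, with $\langle x,y\rangle\ne0$ for all pairs. If a $\gamma$-hypercontractive coupling with marginals $\mu,\nu$ is supported on $E$, then*
$$(\mu\times\nu)(E)\ge r^{-4}/4.$$

**Theorem 3.2.** *Let $r,\gamma,X,Y$ be as in Theorem 3.1. Let $\mu_0,\nu_0$ be probability measures of full support, and put $\epsilon=(\mu_0\times\nu_0)(E)$. Then $E$ has a cover by rectangles whose $(\gamma/2)$-weight is at most*
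$$C_r\,\epsilon^{\gamma/8}\log(2|Y|).$$

*Remark 2.* The size of $C_r$ does not affect our exponents. It is enough that the weight tends to zero with $\epsilon$ when $|Y|$ is polynomial in $1/\epsilon$.

### 3.2 The Running Time Bounds

Put
$$\beta=\tfrac12\max\{r+1,r_0\}^{-0.91}.$$
For attention we take $r=d+1$, so that $\beta\ge d^{-0.91}/C$.

**Theorem 3.3 (Hardmax).** *Given $X,Y\subset\mathbb R^r$ of size $n$ with $K$ negative pairs, these pairs can be listed in expected time $O(n^{2-2\beta}(n+K)^\beta)$. Batch Max-IP in $\mathbb R^d$ can be solved exactly in expected time*
$$O(n^{2-\beta/2})=n^{2-\Omega(d^{-0.91})}.$$

*Remark 3.* Minimizing $|q-k|^2$ over $k$ is the same as maximizing $\langle(q,1),(2k,-|k|^2)\rangle$. Thus exact batch nearest neighbors, bichromatic closest pair, and one Lloyd iteration with up to $n$ centers all take time $n^{2-\Omega(d^{-0.91})}$.

**Theorem 3.4 (Softmax).**

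1. *For arbitrary logits and $n^{-1/2}\le\varepsilon<1$, Softmax attention with error $\varepsilon$ can be computed with probability at least $1-1/n$, in expected time $\tilde O\big(n^2(\varepsilon^2n)^{-\beta/3}\big)$.*
2. *Fix $\kappa\ge1$ and let $J=\lceil\log_2(4\kappa(d+1))\rceil$. If $|\ell_{ij}|\le n^\kappa$ for all $i,j$, a Las Vegas algorithm computes Softmax attention with error $n^{-\kappa}$ in expected time $\tilde O(n^{2-\beta/(4J)})$.*

*Remark 4.* For each fixed $\kappa$, the saving in part 2 is $\Omega(d^{-0.91}/\log d)=\omega(1/d)$.

### 3.3 The Proof Ideas

Suppose that Theorem 3.1 fails, and put $s=\gamma^2r^2=r^{0.18}$. We rescale the points so that their second moment matrix is the identity. Hypercontractivity then keeps the conditional second moment given a typical $y$ within $O(\sqrt s)$ of the identity in Frobenius norm. We contradict this by revealing $y$ in rounds and deleting points that are almost never paired with it.

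**The Subspace Step.** The surviving points are degenerate in only $O(s)$ directions. After a suitable scaling, all remaining vectors $y$ therefore lie near one subspace of dimension $O(s)$. Their components in this subspace cost $\tilde O(s)$ bits to describe.

**The Residual Step.** By shallowness, the difference of two residuals has essentially one sign on each cap. Its $L^1$ norm is then bounded by a difference of conditional means, which is small. Such vectors also cost only $\tilde O(s)$ bits.

**The Deletion Step.** Each round deletes second moment $\Omega(1/s)$ in some direction. After $O(s^3)$ rounds the Frobenius bound is violated. Only $\tilde O(s^4)$ bits have been revealed by then, and $\gamma s^5=r^{-0.01}$ is too small for the surviving points to compensate.

## 4 Discussions

**Limitations.** **(1)** Our exponents improve on the classical one only for very large constant $d$, and the hidden constants are enormous. **(2)** At arbitrary temperature, we obtain a saving only for errors polynomially larger than $n^{-1/2}$. Higher precision uses a bound on the logits.

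**Future Works.** **(1)** We do not expect $0.91$ to be optimal. A natural target is $1/2$, since detecting point-hyperplane incidences in dimension $m$ reduces to Max-IP in dimension $O(m^2)$. **(2)** Our covers depend on all the queries. An online data structure with a similar saving remains to be found.

## Impact Statement

This work concerns asymptotic running times, and we foresee no direct societal consequences.

## A Theoretical Background

We use three known results.

**Reweighting** (Cohen et al., 2015). Let $M$ be a matrix with $r$ columns, and let $u_i>0$ for each row $i$. The rows can be multiplied by factors $a_i\in[0,1]$ so that row $i$ of the new matrix has leverage score at most $u_i$, and $\sum_{i:a_i\ne1}u_i\le r$. The leverage score of a row $m_i$ of $M$ is $m_i^\top(M^\top M)^+m_i$.

**Sudakov minoration** (Vershynin, 2018, Section 7.4). Let $g$ be a standard Gaussian vector. If $\mathbb E\sup_{u\in U}\langle g,u\rangle\le W$, then $U$ can be split into at most $\exp(CW^2/\delta^2)$ parts of diameter at most $\delta$.

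**Trace superadditivity** (Rotfel'd, 1969). If $\phi$ is convex on $[0,\infty)$ with $\phi(0)=0$, and $M,N\succeq0$, then $\operatorname{tr}\phi(M+N)\ge\operatorname{tr}\phi(M)+\operatorname{tr}\phi(N)$.

We also need the cuttings of Clarkson (1987) and Meiser (1993), with explicit dependence on the dimension. An affine function *crosses* a simplex if it is positive at one vertex and negative at another.

**Lemma A.1.** *Let $P\subset\mathbb R^l$ be finite, let $h$ be a random affine function, and let $0<\eta<1/2$. Then $P$ can be covered by at most $(2l/\eta)^{Cl}$ disjoint relatively open simplices, each crossed by $h$ with probability at most $\eta$. For fixed $l,\eta$ and $h$ uniform on $m$ functions, the cover can be found in expected time $O(m+|P|)$.*

*Proof.* The functions crossing a given simplex form a Boolean combination of at most $2(l+1)$ halfspaces in $\mathbb R^{l+1}$. These ranges have VC dimension $O(l^3)$. By the net theorem of Haussler and Welzl (1987), with probability at least $1/2$, a sample of $N=(2l/\eta)^{O(1)}$ functions meets every range of probability above $\eta$.

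Cut a simplex containing $P$ by the zero sets of the sample, and take the barycentric subdivision. No sampled function crosses any resulting simplex. These simplices correspond to chains of faces. There are at most $(N+1)^l$ full-dimensional cells, and each face has at most $N+l+1$ facets. Hence there are at most $2^{l+1}(N+l+1)^{2l}$ chains.

For fixed $l,\eta$, we locate the points and check the crossing fractions in linear time, resampling if necessary. ∎

The first part of the next lemma is classical (Ahlswede and Gács, 1976).

**Lemma A.2.** *Let $\pi$ be $\gamma$-hypercontractive with $0<\gamma\le1/4$. Write $\mu_B$ for the law of $x$ given $y\in B$.*

1. *Every vector-valued $f(x)$ satisfies $\mathbb E\big|\mathbb E[f\mid y]-\mathbb Ef\big|^2\le4\gamma^2\,\mathbb E|f|^2$.*
2. *If $\nu(B)\ge e^{-H}$ and $0\le f\le1$, then $\mathbb E_{\mu_B}f\le e^{2\gamma H}\mathbb E_\mu f+e^{-H/2}$.*

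*Proof.* For centered scalar $f,g$, apply Definition 2.2 to $1+\tau f$ and $1+\tau g$, and let $\tau\to0$. This gives $\mathbb Efg\le(p-1)(\mathbb Ef^2+\mathbb Eg^2)/2$. By rescaling, $\mathbb Efg\le2\gamma\|f\|_2\|g\|_2$. Taking $g=\mathbb E[f\mid y]$ and summing over coordinates proves part 1.

For part 2, indicator functions give $\mu_B(A)\le e^{\gamma H}\mu(A)^{1-\gamma}$ for all $A$. Take $A=\{x:\mu_B(x)>e^{2\gamma H}\mu(x)\}$. Then $e^{2\gamma H}\mu(A)\le e^{\gamma H}\mu(A)^{1-\gamma}$, so $\mu(A)\le e^{-H}$. It follows that $\mu_B(A)\le e^{-(1-2\gamma)H}\le e^{-H/2}$. Splitting the expectation over $A$ and its complement proves part 2. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

We may assume that $\mu,\nu$ have full support. Set
$$s=\gamma^2r^2=r^{0.18},\quad t=\lceil512s\rceil,\quad b=\frac1{8(t+1)},\quad H=s^4\log^3r,\quad \xi=r^{-4}.$$
All estimates below are for sufficiently large $r$. In particular,
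$$\gamma H=r^{-0.19}\log^3r=o(b).\tag{1}$$
Suppose for a contradiction that $(\mu\times\nu)(E)<\xi/4$.

**Normalization.** Apply the reweighting theorem to the rows $\sqrt{\mu(x)}\,x$, with $u_x=2r\mu(x)$. The changed rows have $\mu$-mass at most $1/2$. So the vectors $a_xx$ span a space of dimension $r'$, with $1\le r'\le r$. Whitening on that space gives vectors $z=z(x)\in\mathbb R^{r'}$ with
$$\mathbb E_\mu zz^\top=I,\qquad |z|^2\le2r.$$
Each $y$ has a counterpart $\bar y\in\mathbb R^{r'}$ satisfying $\langle z(x),\bar y\rangle=a_x\langle x,y\rangle$. We will only use the signs of these products, so $\bar y$ may be multiplied by any positive number. For $S\subset X$, define
$$\Gamma(S)=\mathbb E_\mu[zz^\top\mathbf 1_S].$$

Write $\mu_y$ for the law of $x$ given $y$. Put $m=\mathbb E_\mu z$, $m_y=\mathbb E_{\mu_y}z$ and $\Sigma_y=\mathbb E_{\mu_y}zz^\top$. We have $\mathbb E|z|^2=r'$ and $\mathbb E|z|^4\le2rr'$. By Lemma A.2(1) and Markov's inequality, there is $Y_0\subset Y$ with $\nu(Y_0)\ge1/4$ on which
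$$|m_y-m|\le4\gamma\sqrt r,\qquad \|\Sigma_y-I\|_F^2\le32\gamma^2rr',\qquad \mu\{x:\langle x,y\rangle<0\}\le\xi.\tag{2}$$

For nonempty $B\subset Y_0$, put $\Sigma_B=\mathbb E_{\mu_B}zz^\top$. By convexity,
$$\|\Sigma_B-I\|_F^2\le\min\{32s,\ r'/16\}.\tag{3}$$
Thus $\Sigma_B$ has at most $t$ eigenvalues below $3/4$, and $\|\Sigma_B\|\ge3/4$.

**Lemma B.1 (One round).** *Let $B\subset Y_0$ with $\nu(B)\ge e^{-H/2}$. Let $Z\subset X$ satisfy $\mu_y(Z)\le r^{-2}$ for every $y\in B$. Then*
$$\Sigma_B\preceq I-\Gamma(Z)+\tfrac b2I.\tag{4}$$
*Moreover, there are $B^+\subset B$ and $Z^+\subset X\setminus Z$ such that*
$$\nu(B^+)\ge e^{-Cs\log^2r}\nu(B),\qquad\|\Gamma(Z^+)\|\ge b,\qquad\mu_y(Z^+)\le12\xi\ \text{ for all }y\in B^+.$$

*Proof.* For a unit vector $u$, apply Lemma A.2(2) to $\langle z,u\rangle^2\mathbf 1_{X\setminus Z}/(2r)$. Adding the contribution of $Z$ gives
$$u^\top\Sigma_Bu\le u^\top(I-\Gamma(Z))u+(e^{2\gamma H}-1)+2re^{-H/2}+2/r.$$
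By (1), this proves (4).

All subsets of $B$ selected below have measure at least $e^{-Cs\log^2r}\nu(B)\ge e^{-H}$. Lemma A.2(2) therefore applies to each of them.

**Step 1: Scaling.** Fix $y\in B$. By (2), the set $\{x:\langle x,y\rangle<0\}$ has $\|\Gamma\|\le2r\xi$. Every other $x$ has either $z(x)=0$ or $\langle z(x),\bar y\rangle>0$. By (3) and (4),
$$\big\|\Gamma\{x\notin Z:\langle z,\bar y\rangle>0\}\big\|\ge\tfrac34-\tfrac b2-2r\xi\ge b.$$
Since $X$ is finite, we can rescale $\bar y$ so that
$$\big\|\Gamma\{x\notin Z:\langle z,\bar y\rangle\ge1\}\big\|\ge b>\big\|\Gamma\{x\notin Z:\langle z,\bar y\rangle>1\}\big\|.\tag{5}$$
Do this for each $y\in B$. The set $N_y=\{x\notin Z:|\langle z,\bar y\rangle|>1\}$ then satisfies $\|\Gamma(N_y)\|\le b+2r\xi\le2b$.

**Step 2: A common subspace.** Take any $y_1,\dots,y_{t+1}\in B$, and let $S=X\setminus(Z\cup\bigcup_iN_{y_i})$. By (4),
$$\Gamma(S)\succeq\Sigma_B-\tfrac b2I-2b(t+1)I\succeq\Sigma_B-\tfrac12I.$$
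So $\Gamma(S)$ has at most $t$ eigenvalues below $1/4$. Also $\bar y_i^\top\Gamma(S)\bar y_i\le1$. Hence each $\bar y_i$ is within distance $2$ of the span of the corresponding eigenvectors.

The $t+1$ projections onto this span are linearly dependent. Dividing a dependence by its largest coefficient in absolute value shows that some $\bar y_i$ is within $2(t+1)$ of the span of the others.

Put $\Delta=3(t+1)$. Among families of $j\le t+1$ vectors $\bar y$ with $y\in B$, maximize the volume of their parallelepiped divided by $\Delta^j$. The empty family has value $1$. A maximizer has $j\le t$, since otherwise deleting a suitable vector would increase its value. Adding a vector cannot increase the value, so every $\bar y$ is within $\Delta$ of the maximizer's span $V$. We can therefore write
$$\bar y=v_y+w_y,\qquad v_y\in V,\quad\dim V\le t,\quad|w_y|\le\Delta.$$
In particular, $|\langle z,w_y\rangle|\le\Delta\sqrt{2r}\le r-1$.

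**Step 3: The component in the subspace.** Let $F_y(x)$ be $\langle z(x),v_y\rangle$ clipped to $[-r,r]$. Clipping is monotone, so for $c\in\{0,1\}$,
$$\langle z,\bar y\rangle\le0\ \Rightarrow\ F_y\le-\langle z,w_y\rangle,\qquad\langle z,\bar y\rangle\ge c\ \Rightarrow\ F_y\ge c-\langle z,w_y\rangle.\tag{6}$$

Apply Lemma A.1 in $V$ to the points $v_y$, with $\eta=\xi/(2r)$. The random function is $v\mapsto\langle z(x),v\rangle-\tau$, where $x\sim\mu$ and $\tau$ is independent and uniform on $[-r,r]$. Let $B'\subset B$ correspond to the simplex of largest mass; if $V=\{0\}$, take $B'=B$. Then $\nu(B')\ge e^{-Cs\log r}\nu(B)$.

Define
$$\omega(x)=\max_{y\in B'}F_y(x)-\min_{y\in B'}F_y(x)\in[0,2r].$$
The random function crosses the simplex whenever $\tau$ lies strictly between this minimum and maximum. Hence $\mathbb E_\mu\omega\le\xi$. By Lemma A.2(2), every $B''\subset B'$ with $\nu(B'')\ge e^{-H}$ satisfies
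$$\mathbb E_{\mu_{B''}}\omega\le3\xi.\tag{7}$$
By (6), for $y,y'\in B'$ and $c\in\{0,1\}$,
$$\langle z,\bar y\rangle\le0\ \text{ and }\ \langle z,\bar y'\rangle\ge c\quad\Longrightarrow\quad\langle z,w_{y'}-w_y\rangle\ge c-\omega(x).\tag{8}$$

**Step 4: The residual.** Let $B''\subset B'$ have measure at least $e^{-H}$. Suppose its residuals $w_y$ have diameter at most $\delta$, where $\delta\ge1/r$. We find a subset of relative measure at least $e^{-Cs\log r}$ on which the diameter is at most $\delta/2$.

Draw $(x,y)$ from $\pi$ conditioned on $y\in B''$. Independently draw $y'$ from $\nu$ conditioned on $B''$. Put $G=\langle z(x),w_{y'}-w_y\rangle$. Since $y$ and $y'$ have the same law, (2) gives
$$\mathbb EG=\mathbb E\langle m_y-m,\ w_{y'}-w_y\rangle\le4\gamma\sqrt r\,\delta.$$

By (2) and Lemma A.2(2), the event $\langle x,y'\rangle<0$ has probability at most $3\xi$. Outside this event, (8) with $c=0$ gives $G\ge-\omega(x)$. Also $|G|\le2r$ always. By (7), the negative part of $G$ has mean at most $9r\xi$. Therefore
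$$\mathbb E|G|\le4\gamma\sqrt r\,\delta+18r\xi\le5\gamma\sqrt r\,\delta.$$

Fix $y_0\in B''$ for which this bound holds conditionally on $y=y_0$. By Markov's inequality, with probability at least $1/2$, the vector $(w_{y'}-w_{y_0})/\delta$ lies in
$$U=\big\{u:\ |u|\le1,\ \ \mathbb E_{\mu_{y_0}}|\langle z,u\rangle|\le10\gamma\sqrt r\big\}.$$

It remains to cover $U$. For a standard Gaussian vector $g$, we have $\langle g,\Sigma_{y_0}u\rangle=\mathbb E_{\mu_{y_0}}\langle g,z\rangle\langle z,u\rangle$. Split this expectation according to whether $|\langle g,z\rangle|$ exceeds $R=2\sqrt{r\log r}$. Since $|z|^2\le2r$,
$$\mathbb E_g\big[|\langle g,z\rangle|\mathbf 1_{|\langle g,z\rangle|>R}\big]\le\sqrt{2r}\,e^{-R^2/(4r)}=\sqrt{2r}/r.$$
Using $|\langle z,u\rangle|\le\sqrt{2r}$ on this part, we obtain
$$\mathbb E_g\sup_{u\in U}\langle g,\Sigma_{y_0}u\rangle\le10\gamma\sqrt r\,R+2\le C\sqrt{s\log r}.$$
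By Sudakov minoration, $U$ splits into $e^{Cs\log r}$ parts whose images under $\Sigma_{y_0}$ have diameter at most $1/8$.

Consider the span of the eigenvectors of $\Sigma_{y_0}$ with eigenvalue at least $3/4$. The projection of each part onto it has diameter at most $1/4$. The orthogonal complement has dimension at most $t$, so splitting each part into $C^t$ pieces gives diameter at most $1/4$ there too. Each piece now has diameter at most $1/2$. The piece of largest mass gives the required subset.

Starting from $B'$ and $\delta=r$, repeat this $O(\log r)$ times. We obtain $B^*\subset B'$ whose residuals have diameter at most $1/r$, with $\nu(B^*)\ge e^{-Cs\log^2r}\nu(B)$.

**Step 5: Deletion.** Fix $y^*\in B^*$ and put
$$Z^+=\{x\notin Z:\langle z,\bar y^*\rangle\ge1\}.$$
By (5), $\|\Gamma(Z^+)\|\ge b$. If $x\in Z^+$, $y\in B^*$ and $\pi(x,y)>0$, then (8) with $c=1$ gives
$$\omega(x)\ge1-\sqrt{2r}/r\ge1/2.$$
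Thus (7) implies $\mu_{B^*}(Z^+)\le6\xi$. By Markov's inequality, $B^+=\{y\in B^*:\mu_y(Z^+)\le12\xi\}$ has at least half the measure of $B^*$. ∎

**Completing the proof.** Start with $B=Y_0$ and $Z=\varnothing$. Apply Lemma B.1 for
$$N=\lfloor128s/b^2\rfloor+1=O(s^3)$$
rounds, each time replacing $(B,Z)$ by $(B^+,Z\cup Z^+)$. Its hypotheses hold throughout, including after the last round, because
$$\nu(B)\ge\tfrac14e^{-Cs^4\log^2r}\ge e^{-H/2},\qquad\mu_y(Z)\le12N\xi\le r^{-2}.$$

Let $\phi(\lambda)=\max\{\lambda-b/2,0\}^2$. The final $\Gamma(Z)$ is a sum of $N$ positive semidefinite matrices, each of norm at least $b$. Trace superadditivity gives
$$\operatorname{tr}\phi(\Gamma(Z))\ge Nb^2/4>32s.$$
On the other hand, (4) says that $\Gamma(Z)-\frac b2I\preceq I-\Sigma_B$. Monotonicity of eigenvalues and (3) give
$$\operatorname{tr}\phi(\Gamma(Z))\le\|I-\Sigma_B\|_F^2\le32s.$$
This is a contradiction. ∎

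### B.2 Proof of Theorem 3.2

Assume $E\ne\varnothing$. Merge elements of $X$ that have the same signs on $Y$, so that $|X|\le(|Y|+1)^r$. Let $\lambda\in(0,1]$ be the minimum $(\gamma/2)$-weight of a fractional cover of $E$. Greedy rounding (Chvátal, 1979) gives a cover of weight at most $(1+\log|E|)\lambda$. It therefore suffices to show $\lambda\le C_r\epsilon^{\gamma/8}$.

By linear programming duality, there is a probability measure $\pi_0$ on $E$ with
$$\pi_0(A\times B)\le\lambda^{-1}\big(\mu_0(A)\nu_0(B)\big)^{1-\gamma/2}\quad\text{for all }A,B.\tag{9}$$

Put $p=1/(1-\gamma)\le2$. Choose $f,g\ge0$ to maximize $\Lambda=\mathbb E_{\pi_0}fg$ subject to $\|f\|_{L^p(\mu_0)}=\|g\|_{L^p(\nu_0)}=1$. Constant functions show that $\Lambda\ge1$. Define $\pi=fg\,\pi_0/\Lambda$.

By the equality case of Hölder's inequality, the marginals of $\pi$ are $\mu=f^p\mu_0$ and $\nu=g^p\nu_0$. For any $f',g'\ge0$, maximality gives
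$$\mathbb E_\pi f'g'\le\|ff'\|_{L^p(\mu_0)}\|gg'\|_{L^p(\nu_0)}=\|f'\|_{L^p(\mu)}\|g'\|_{L^p(\nu)}.$$
So $\pi$ is $\gamma$-hypercontractive. Theorem 3.1 yields $(\mu\times\nu)(E)\ge\epsilon_1:=r^{-4}/4$.

We next bound the tails of $f$ and $g$. Put $q=p(1-\gamma/2)\ge1+\gamma/2$, and let $M\ge1$. Integrating (9) over level sets and using Markov's inequality gives
$$\mu(f>M)\le\mathbb E_{\pi_0}[fg\mathbf 1_{f>M}]\le\frac1\lambda\int_0^\infty\max\{a,M\}^{-q}\,da\int_0^\infty\max\{a,1\}^{-q}\,da\le\frac{9M^{-\gamma/2}}{\lambda\gamma^2}.$$
The same bound holds for $\nu(g>M)$. Consequently,
$$\epsilon_1\le M^4\epsilon+\frac{18M^{-\gamma/2}}{\lambda\gamma^2}.$$
If $\epsilon\le\epsilon_1/2$, choosing $M^4=\epsilon_1/(2\epsilon)$ gives $\lambda\le C_r\epsilon^{\gamma/8}$. Otherwise this bound follows from $\lambda\le1$. ∎

### B.3 Proof of Theorem 3.3

**Lemma B.2.** *For a suitable $\zeta=\zeta(r)>0$, Split$(A,B)$ takes expected time $O(|A|+|B|)$. If it returns dense, at least a $\zeta$ fraction of $A\times B$ is negative. Otherwise it returns $O(1)$ rectangles that cover all negative pairs and satisfy*
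$$\sum_i(|A_i||B_i|)^{1-\beta}\le\tfrac12(|A||B|)^{1-\beta}.$$

*Proof.* The running time follows from Lemma A.1. Suppose that $\langle x,\cdot\rangle$ is negative at a vertex of a simplex. Then it either crosses the simplex or is negative on its whole relative interior. So the negative mass of the small instance exceeds that of $A\times B$ by at most $\zeta$. This proves the claim about the answer *dense*.

If $\langle x,y\rangle<0$, then $\langle x,\cdot\rangle$ is negative at some vertex of the simplex containing $y$. Hence the returned rectangles cover all negative pairs.

To bound their weight, append one coordinate to the small instance that adds a sufficiently small positive constant to every inner product. This removes zeros and preserves the negative pairs. Pad to dimension $\max\{r+1,r_0\}$ and apply Theorem 3.2. There are at most $(r+1)(2r/\zeta)^{Cr}$ vertices, and replacing vertices by simplices multiplies masses by at most $r+1$. The returned cover therefore has $\beta$-weight at most $C_r\zeta^{\beta/4}\log(1/\zeta)$. This is at most $1/2$ for small $\zeta$. ∎

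**The splitting tree.** Call $|A||B|$ the *area* of $A\times B$. Start from a rectangle of area $S$ and fix a cutoff $\sigma$. Recursively apply Split to every rectangle of area above $\sigma$. A leaf is either *small*, meaning of area at most $\sigma$, or *dense*.

By Lemma B.2, the sum of $\mathrm{area}^{1-\beta}$ over all nodes is at most $2S^{1-\beta}$. It follows that:

- **(T1)** at most $2(S/\sigma)^{1-\beta}$ calls to Split are made;
- **(T2)** for every $a>0$, the nodes of area at most $a$ have total area at most $2S^{1-\beta}a^\beta$.

**Listing.** Take $S=n^2$ and $\sigma=n$. By (T1), building the tree takes expected time $O(n^{2-\beta})$. Every dense leaf has area at most $K/\zeta$. By (T2), scanning all leaves costs $O(n^{2-2\beta}(n+K)^\beta)$. Duplicates are removed by radix sort on the indices.

**Max-IP.** Sample $\lceil\sqrt n\rceil$ keys independently and uniformly. Let $\theta_i$ be the largest logit of $q_i$ on the sample. By symmetry, the expected number of keys with $\ell_{ij}>\theta_i$ is at most $\sqrt n$.

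List all these pairs, using $x_i=(\theta_i,-q_i)$ and $y_j=(1,k_j)$. A best key for $q_i$ is either listed or sampled. Since $\mathbb EK\le n^{3/2}$, Jensen's inequality bounds the expected time by $O(n^{2-\beta/2})$. ∎

### B.4 Proof of Theorem 3.4

In both parts it suffices to approximate the denominator and each coordinate of the numerator to within $\varepsilon/4$ times the denominator.

**Part 1.** We sum the largest terms exactly and sample the rest, as in Mussmann et al. (2017). Let $\rho=(\varepsilon^2n)^{-1/3}\ge n^{-1/3}$. If $\rho>1/4$, use brute force.

Otherwise sample $N=\lceil C\rho^{-1}\log n\rceil$ keys. Let $\theta_i$ be the $\lceil2\rho N\rceil$-th largest sampled logit of $q_i$. By Chernoff bounds, with probability at least $1-n^{-2}$, every $i$ satisfies
$$\#\{j:\ell_{ij}\ge\theta_i\}\ge\rho n,\qquad\#\{j:\ell_{ij}>\theta_i\}\le4\rho n.$$
Theorem 3.3 lists the pairs with $\ell_{ij}>\theta_i$ in expected time $O(n^2\rho^\beta)$. We sum their contributions exactly, using the weights $e^{\ell_{ij}-\theta_i}$.

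With these weights, each denominator is at least $\rho n$, and every unlisted term lies in $[-1,1]$. By Hoeffding's inequality,
$$O(\varepsilon^{-2}\rho^{-2}\log n)=O(\rho n\log n)$$
fresh uniform keys estimate all remaining sums to within $\varepsilon\rho n/4$, with probability at least $1-n^{-2}$. The total expected time is $\tilde O(n^2\rho^\beta)$.

**Part 2.** Here $\kappa$ and $r=d+1$ are fixed, and $\varepsilon=n^{-\kappa}$. Compute $h_i=\max_j\ell_{ij}$ by Theorem 3.3. Put $x_i=(h_i,-q_i)$ and $y_j=(1,k_j)$, so that
$$D_{ij}=\langle x_i,y_j\rangle=h_i-\ell_{ij}\in[0,2n^\kappa].$$
Since $\sum_je^{-D_{ij}}\ge1$, it suffices to use weights within $\varepsilon/(4n)$ of $e^{-D_{ij}}$.

Let $T=\log(4n/\varepsilon)$ and $L=rT$. Call a pair *heavy* if $D_{ij}<T$. Other pairs may receive weight zero. The heavy pairs are the negative pairs of the vectors $(h_i-T,-q_i)$ and $y_j$, so the splitting tree applies to them.

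Overlapping rectangles would count some pairs twice. To avoid this, we adapt the rank-halving argument of Nisan and Wigderson (1995), with a volume in place of the rank. Let $\operatorname{vol}(A,B)$ be the maximum of $|\det M|/L^k$ over all $k\times k$ submatrices $M$ of $D|_{A\times B}$. The empty submatrix contributes $1$. Since $D$ has rank at most $r$, every volume is $O(n^{\kappa r})$.

**Lemma B.3.**

1. *If $A'\times B'\subset A\times B$ and $D\le L$ on $A'\times B'$, then $\operatorname{vol}(A',B)\operatorname{vol}(A,B')\le C_r\operatorname{vol}(A,B)$.*
2. *The volume can be estimated within a factor $C_r$ in time $O(n)$. The contribution of $A\times B$ can be computed to the required accuracy in time $\tilde O(n\operatorname{vol}(A,B))$.*
3. *If at least a $\zeta$ fraction of $A\times B$ is heavy, a subrectangle of area $\Omega(|A||B|)$ on which $D\le L$ can be found in expected time $O(n)$.*

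*Proof.* (1) Take maximizing submatrices $M_1$ on $I_1\times J_1\subset A'\times B$ and $M_2$ on $I_2\times J_2\subset A\times B'$. Let $M$ have rows $I_1,I_2$ and columns $J_1,J_2$, with repetitions allowed. Its order $k$ is at most $2r$. Let $P$ agree with $M$ on the block $I_1\times J_2$ and vanish elsewhere. Then
$$\det(M-P)=\det M_1\det M_2.$$
Expand the left side into products of a minor of $M$ and the complementary minor of $P$. The entries of $P$ lie in $[0,L]$, so the sum is at most $C_rL^k\operatorname{vol}(A,B)$ in absolute value.

(2) Gram–Schmidt with greedy pivoting finds $A_0\subset A$ and $B_0\subset B$, each of size at most $r$, that generate $A$ and $B$ with coefficients bounded by $C_r$. By the Cauchy–Binet formula, $\operatorname{vol}(A_0,B_0)$ is within a factor $C_r$ of $\operatorname{vol}(A,B)$.

Let $\sigma_i$ be the singular values of $D|_{A_0\times B_0}/L$. The vectors $(\langle x,y\rangle/L)_{x\in A_0}$, for $y\in B$, lie in an ellipsoid with semiaxes $C_r\sigma_i$. They therefore meet only
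$$O\Big(\prod_i\max\{1,\sigma_i\}\Big)=O(\operatorname{vol}(A,B))$$
unit grid cells. Group $B$ by these cells.

In a group with representative $y_0$, we have $|\langle x,y-y_0\rangle|=O(\log n)$ for every $x\in A$. Write
$$e^{-\langle x,y\rangle}=e^{-\langle x,y_0\rangle}\,e^{-\langle x,y-y_0\rangle}.$$
The first factor is at most $1$. A Taylor polynomial of degree $O(\log n)$ approximates the second within $\varepsilon/(4n)$. It expands into $O(\log^rn)$ products of a monomial in $x$ and a monomial in $y-y_0$. Summing the latter once per group handles that group in time $\tilde O(n)$.

(3) Sample $y_1,\dots,y_r$ independently from $B$. Let $A'$ consist of the elements of $A$ that are heavy with all of them. Let $B'$ consist of the elements of $B$ of the form $\sum_lc_ly_l$ with $|c_l|\le1$. Both sets can be found in linear time, and $D\le rT=L$ on $A'\times B'$.

By Jensen's inequality, a random $x$ is heavy with $r+1$ independent elements of $B$ with probability at least $\zeta^{r+1}$. Among any $r+1$ vectors in $\mathbb R^r$, one is a combination of the others with coefficients in $[-1,1]$. By symmetry,
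$$\mathbb E\,|A'||B'|\ge\frac{\zeta^{r+1}}{r+1}|A||B|.$$
An expected $O(1)$ trials attain at least half this area. ∎

**The recursion.** Put $\alpha=n^{-1/(4J)}$, and start with the full rectangle at depth $0$. A call at depth $J$ is evaluated by Lemma B.3(2). A call $(A,B)$ at smaller depth repeats the following while $A\times B$ is nonempty.

1. Build the splitting tree of the heavy pairs with cutoff $\alpha|A||B|$.
2. If there is no dense leaf, scan the leaves, remove duplicates, add the exact weights of the heavy pairs, and return.
3. Otherwise apply Lemma B.3(3) to a dense leaf, obtaining $A'\times B'$ of area $\Omega(\alpha|A||B|)$.
4. Of $A'\times B$ and $A\times B'$, recurse on the one with smaller estimated volume. Then delete $A'$ from $A$, or $B'$ from $B$, respectively.

The rectangles finished in step 2 or at depth $J$ partition all pairs. So every pair receives exactly one weight, and that weight has the required accuracy.

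Each nonfinal iteration multiplies $|A||B|$ by at most $1-\Omega(\alpha)$. A call therefore has $O(\alpha^{-1}\log n)$ iterations, and there are $\tilde O(\alpha^{-J})=\tilde O(n^{1/4})$ iterations and calls overall. By (T1), each iteration takes expected time $O(n/\alpha)$ apart from the scan. This totals $\tilde O(n^{3/2})$.

By Lemma B.3(1), the volume of a child is at most $C_r$ times the square root of its parent's volume. Since $2^J\ge4\kappa r$, the volume at depth $J$ is $O(n^{1/4})$. The calls at that depth also take total time $\tilde O(n^{3/2})$.

Finally, by (T2), a scan of $A\times B$ costs $\tilde O(\alpha^\beta|A||B|)$. The scanned rectangles $A\times B$ are disjoint, so all scans together cost
$$\tilde O(\alpha^\beta n^2)=\tilde O\big(n^{2-\beta/(4J)}\big).$$
This term dominates the running time. ∎
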